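\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\den}{den}

\begin{document}

\title{From row sums to Lucas's transformation\\ of matrix interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Lucas says that the entries of a block-based matrix interpretation over the naturals can be expanded into matrices without changing which symbolic constraints are satisfied. We prove it in a few lines and without auxiliary results: repeating every coordinate is an isomorphism between the two ordered algebras. The proof applies to every expansion that replaces a number $a$ by a square matrix of naturals, of a fixed size, whose rows add up to $a$. We also treat Lucas's conditional translation of rational numbers. We show that every solution of a finite set of arithmetic constraints over the nonnegative rationals yields a solution by matrices over the naturals, when these are compared through the normalized sums of their blocks. This second result concerns constraints on coefficients and does not by itself transfer proofs of termination.
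\end{abstract}

\section{Introduction}

Termination of a rewrite system is commonly established by making a number of weak and strict inequalities between terms true in a well-founded ordered algebra. In a \emph{matrix interpretation} \cite{EWZ}, the elements of the algebra are tuples of numbers and the operations are affine maps. Tools that search for such an algebra bound both its dimension and its entries, so it matters whether one can be traded for the other.

\begin{example}\label{ExIntro}
The interpretation $[f](x)=3x+1$, $[g](x)=2x$ over the naturals makes the rule
\[ g(f(x))\to f(g(x)) \]
strictly decreasing, since $6x+2>6x+1$. Now consider
\[
[f](x)=\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}x+\begin{pmatrix}1\\1\\1\end{pmatrix},
\qquad
[g](x)=\begin{pmatrix}2&0&0\\0&2&0\\0&0&2\end{pmatrix}x .
\]
The entry $3$ has disappeared. Yet on triples $(c,c,c)^T$ these maps simply compute $3c+1$ and $2c$ three times.
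\end{example}

Lucas \cite{Lucas} introduced this transformation for \emph{block-based} interpretations, whose tuples consist of constant blocks. His main theorem \cite[Theorem~3]{Lucas} says that the original and the transformed interpretation satisfy the same symbolic constraints. He prepares for it by giving each matrix a value, its normalized entry sum, and studying the values of sums and products of constant, scalar and expanded matrices \cite[Propositions~1--3, Theorem~1, Corollaries~1--3]{Lucas}. The arXiv version states the theorem without writing out the deduction, and we know of no later proof, so that development is our point of comparison.

How much of this arithmetic does the theorem need? We show that it needs none. Values of products become relevant if one expands the interpretation of a term and examines its coefficients. We examine instead the action of one matrix on one tuple, as in Example~\ref{ExIntro}. No two square matrices are ever multiplied, and the shape of the blocks plays no role. The identity that we use is familiar elsewhere. For weighted automata it is conjugacy by an amalgamation matrix, an idea from symbolic dynamics; see \cite{BLS} and \cite[Definition~3.3 and Proposition~3.5]{LS}. Our observation is that on block-based tuples this conjugacy is an \emph{isomorphism of ordered algebras}.

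Lucas also describes, without a formal theorem, a translation of rational solutions of arithmetic constraints into matrices over the naturals \cite[Section~6.2]{Lucas}. It assumes a suitable encoding of the fractions involved. He supplies encodings for four sets of fractions and leaves a general construction open. We give one, using matrices known from the study of Dirichlet series \cite{Cardon}. This does not make rational coefficients dispensable: Neurauter and Middeldorp \cite{NM} showed that standard matrix interpretations are more powerful over the rationals than over the naturals.

Sections~\ref{SecNat} and~\ref{SecRat} represent natural and rational numbers by matrices. Section~\ref{SecInterp} defines the interpretations and their orderings. Section~\ref{SecTransf} proves Lucas's theorem (Theorem~\ref{ThMain}) and the translation of rational solutions (Theorem~\ref{ThRat}). Section~\ref{SecConcl} concludes. Theorem~\ref{ThMain} depends only on Definitions~\ref{DefRow}, \ref{DefOrd} and~\ref{DefInterp}, and no proof in the paper relies on a cited result.

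\section{Natural numbers as row sums}\label{SecNat}

For $m\geq1$, we write $I_m$ for the identity matrix, $\one_m$ for the column of $m$ ones, and $\one_{m\times m}=\one_m\one_m^T$. Tuples are columns. A \emph{bit} matrix has all its entries in $\{0,1\}$.

\begin{definition}[Row-sum representation]\label{DefRow}
A \emph{row-sum representation} of size $m$ on a set $S\subseteq\nat$ is a map $\mu:S\to\nat^{m\times m}$ such that
\[ \mu(a)\one_m=a\one_m\qquad\text{for all }a\in S. \]
For a matrix $F$ with entries in $S$, we let $\mu(F)$ be the block matrix whose $(i,j)$ block is $\mu(F_{ij})$. For a tuple $x$, we let $\nu_m(x)$ be the tuple obtained by replacing each entry $x_i$ with $x_i\one_m$.
\end{definition}

\begin{example}\label{ExReps}
The map of \cite[Definition~3]{Lucas},
\[
\mu_m(a)=\begin{cases}\frac{a}{m}\one_{m\times m}&\text{if $m$ divides $a$,}\\ aI_m&\text{otherwise,}\end{cases}
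\]
is a row-sum representation on $\nat$: in both cases every row adds up to $a$. Another one, on $\{0,\ldots,m\}$, sends $a$ to the $m\times m$ bit matrix $\kappa_m(a)$ with ones in the first $a$ columns and zeros elsewhere.
\end{example}

\section{Fractions as nilpotent matrices}\label{SecRat}

The rows of a matrix over the naturals cannot add up to $\frac12$, but they can do so on average. Following \cite{Lucas}, for a matrix or tuple $X$ we let $\rho_m(X)$ be the sum of its entries divided by $m$, and call it the \emph{value} of $X$.

Fix $m\geq1$. For an integer $r\geq1$, let $D_r$ be the $m\times m$ bit matrix whose $(i,j)$ entry is $1$ exactly when $j=ri$. Then $D_1=I_m$ and
\[ D_rD_s=D_{rs}, \]
because multiplying an index by $r$ and then by $s$ multiplies it by $rs$. These matrices and this identity appear in \cite[Section~1]{Cardon}. We use them because, when $r$ divides $m$, the matrix $D_r$ has $m/r$ ones and hence value $1/r$.

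We write $\den(a)$ for the denominator of a rational number $a$ in lowest terms, and $\den(X)$ for the least common denominator of the entries of $X$.

\begin{definition}[Representation of fractions]\label{DefRat}
We extend $\mu_m$ to all nonnegative rationals by putting $\mu_m(p/r)=pD_r$ whenever $p/r$ is in lowest terms and $r>1$. As before, $\mu_m$ is applied to matrices entry by entry.
\end{definition}

\begin{proposition}\label{PropProd}
If $a_1,\ldots,a_k$ are nonnegative rationals and $\den(a_1)\cdots\den(a_k)$ divides $m$, then
\[ \rho_m\bigl(\mu_m(a_1)\cdots\mu_m(a_k)\bigr)=a_1\cdots a_k . \]
\end{proposition}

\begin{proof}
Put $P=\frac1m\one_m\one_m^T$. Since $\rho_m(X)=\frac1m\one_m^TX\one_m$ for $m\times m$ matrices, we have $\rho_m(XPY)=\rho_m(X)\rho_m(Y)$. Each $\mu_m(a_i)$ equals $a_iU_i$, where $U_i$ is either $P$ or $rD_r$ with $r=\den(a_i)$. Cut $U_1\cdots U_k$ at the factors $P$. Every resulting piece, even an empty one, equals $rD_r$ for some divisor $r$ of $m$, and so has value $1$. Hence $\rho_m(U_1\cdots U_k)=1$.
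\end{proof}

This provides the encodings asked for in \cite[Sections~4.1 and~7]{Lucas}.

\begin{corollary}\label{CorEnc}
For every finite set $\cQ$ of nonnegative rationals there is $m\geq1$ such that $\rho_m(\mu_m(x))=x$ for $x\in\cQ$, and $\rho_m(\mu_m(x)\mu_m(y))=xy$ whenever $x,y,xy\in\cQ$. If all members of $\cQ$ have numerator $1$, the least common multiple of their denominators is such an $m$.
\end{corollary}

\begin{proof}
Let $L$ be the least common multiple of the denominators, and apply Proposition~\ref{PropProd} with $m=L^2$. If the numerators are $1$, then $\den(x)\den(y)=\den(xy)$ divides $L$ whenever $x,y,xy\in\cQ$, so $m=L$ suffices.
\end{proof}

No size below $L$ is possible for any encoding, since $\rho_m$ maps matrices over the naturals into $\frac1m\nat$.

\section{Block-based interpretations revisited}\label{SecInterp}

Throughout, $n$ and $b$ are positive integers, $b$ divides $n$, and $\delta>0$ is fixed. We use the carriers and orderings of \cite[Section~5]{Lucas}, where the orderings are written $\geq^b_{\rho_b}$ and $>^b_{\rho_b,\delta}$.

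\begin{definition}[Block orderings]\label{DefOrd}
Split an $n\times n$ matrix $X$ into $b\times b$ blocks, or an $n$-tuple $X$ into consecutive $b$-tuples. We obtain $\val_b(X)$ by replacing each block with the sum of its entries divided by $b$. We write $X\geq^bY$ if $\val_b(X)\geq\val_b(Y)$ entrywise. We write $X>^bY$ if, in addition, the first entry of $\val_b(X)-\val_b(Y)$ is at least $\delta$.
\end{definition}

\begin{definition}[Block-based interpretation]\label{DefInterp}
An \emph{$(n,b)$-block-based interpretation} over the naturals is an algebra $\cA$ with carrier
\[ T_{n,b}=\{\nu_b(c)\mid c\in\nat^{n/b}\}, \]
ordered by $\geq^b$ and $>^b$, that interprets each $k$-ary symbol $f$ as
\[ [f]_\cA(x_1,\ldots,x_k)=F_1x_1+\cdots+F_kx_k+F_0 . \]
Here $F_0\in T_{n,b}$, and the \emph{coefficient matrices} $F_1,\ldots,F_k\in\nat^{n\times n}$ map $T_{n,b}$ into itself.

For an assignment $\alpha$ of elements of $T_{n,b}$ to the variables, $[\alpha]_\cA(t)$ is the result of evaluating the term $t$. We say that $\cA$ \emph{satisfies} the symbolic constraint $\forall x\,(s\succeq t)$ if $[\alpha]_\cA(s)\geq^b[\alpha]_\cA(t)$ for all $\alpha$. Strict constraints $\forall x\,(s\sqsupset t)$ are read in the same way with $>^b$.
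\end{definition}

The case $b=1$, $\delta=1$ gives ordinary matrix interpretations. Lucas \cite[Definition~4]{Lucas} ensures that the carrier is preserved by requiring each block of a coefficient matrix to be $c\one_{b\times b}+dI_b$ with $c,d\in\nat$. We call such interpretations \emph{narrow}. They are all covered by Definition~\ref{DefInterp}, and Remark~\ref{RemNarrow} explains why we allow more.

In practice, satisfaction is tested on coefficients. This gives the same notion, as the following form of the usual test \cite{EWZ} shows.

\begin{proposition}\label{PropCoeff}
Let $\bowtie$ be $\geq^b$ or $>^b$. Let $L_i,R_i$ be real $n\times n$ matrices for $1\leq i\leq k$, and let $L_0,R_0$ be real $n$-tuples. Then
$\sum_iL_ix_i+L_0\bowtie\sum_iR_ix_i+R_0$ holds for all $x_1,\ldots,x_k\in T_{n,b}$ if and only if $L_0\bowtie R_0$ and $L_i\geq^bR_i$ for $1\leq i\leq k$.
\end{proposition}

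\begin{proof}
The map $\val_b$ is linear, and $\val_b(F\nu_b(c))=\val_b(F)\,c$ for every $n\times n$ matrix $F$. Write $x_i=\nu_b(c_i)$. The conditions are sufficient because the $c_i$ are nonnegative. For necessity, first take every $c_i$ to be zero. Then let a single $c_i$ be an arbitrarily large multiple of a unit vector.
\end{proof}

\section{Transforming interpretations and solutions}\label{SecTransf}

We consider first constraints on terms, and then constraints on the coefficients of an interpretation.

\subsection{Universally quantified symbolic constraints}

Theorem~3 of \cite{Lucas} is the case of the following statement in which $\cA$ is narrow, $N$ is its largest entry, and $\mu=\mu_N$.

\begin{theorem}\label{ThMain}
Let $\cA$ be an $(n,b)$-block-based interpretation over the naturals. Let $\mu$ be a row-sum representation of size $N\geq1$, defined on the entries of its coefficient matrices. Whenever $[f]_\cA(x_1,\ldots,x_k)=F_1x_1+\cdots+F_kx_k+F_0$, put
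\[ [f]_\cB(y_1,\ldots,y_k)=\mu(F_1)y_1+\cdots+\mu(F_k)y_k+\nu_N(F_0). \]
Then $\cB$ is an $(Nn,Nb)$-block-based interpretation, and $\nu_N$ is an isomorphism of ordered algebras from $\cA$ onto $\cB$. In particular, a weak or strict symbolic constraint is satisfied by $\cA$ if and only if it is satisfied by $\cB$.
\end{theorem}

\begin{proof}
Write $\nu=\nu_N$. It sends $\nu_b(c)$ to $\nu_{Nb}(c)$, and
\[ \val_b(\nu_b(c))=c=\val_{Nb}(\nu_{Nb}(c)). \]
So $\nu$ is a bijection from $T_{n,b}$ to $T_{Nn,Nb}$ that preserves and reflects both orderings.

For a coefficient matrix $F$, the $i$-th group of $N$ entries of $\mu(F)\nu(x)$ is
\[ \sum_j x_j\,\mu(F_{ij})\one_N=\sum_jF_{ij}x_j\,\one_N=(Fx)_i\,\one_N . \]
Thus $\mu(F)\nu(x)=\nu(Fx)$. Hence $\mu(F)$ maps $T_{Nn,Nb}$ into itself and, as $\nu$ is additive,
\[ [f]_\cB(\nu(x_1),\ldots,\nu(x_k))=\nu\bigl([f]_\cA(x_1,\ldots,x_k)\bigr). \]
So $\nu$ is an isomorphism. By induction on terms, $[\nu\circ\alpha]_\cB(t)=\nu([\alpha]_\cA(t))$. Every assignment into $\cB$ has the form $\nu\circ\alpha$, and the last claim follows.
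\end{proof}

An isomorphism also preserves monotonicity and well-foundedness, so $\cB$ can replace $\cA$ in a proof of termination. Taking $\mu=\kappa_N$ gives the following.

\begin{corollary}[Bit matrices in one step]\label{CorBit}
Let $\cA$ be an $(n,b)$-block-based interpretation over the naturals whose coefficient matrices have entries at most $N$, where $N\geq1$. Then $\cA$ is isomorphic to an $(Nn,Nb)$-block-based interpretation, not necessarily narrow, whose coefficient matrices are bit matrices.
\end{corollary}

Removing the largest entry repeatedly, as in \cite[Proposition~4 and Corollary~4]{Lucas}, multiplies the dimension by $N!$ when all of $2,\ldots,N$ occur. Here the factor is $N$. As in Lucas's theorem, the entries of the constant tuples $F_0$ are repeated but not reduced.

\begin{example}
In Example~\ref{ExIntro}, using $\kappa_3$ in place of $\mu_3$ leaves $[f]$ as displayed and replaces $2I_3$ by the matrix whose three rows are $(1,1,0)$.
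\end{example}

\begin{remark}[Narrow interpretations]\label{RemNarrow}
If $b=1$ and $\mu=\mu_N$, then $\cB$ is narrow. For $b>1$ this can fail even when $\cA$ is narrow. Take $n=b=N=2$ and $F=\one_{2\times2}+I_2$. The single $4\times4$ block $\mu_2(F)$ has both zeros and ones off its diagonal. Narrowness of $\cB$ can therefore only be a hypothesis of \cite[Theorem~3]{Lucas}, and Theorem~\ref{ThMain} does without it.

Nor can narrowness be required in Corollary~\ref{CorBit}. The constraints
\[ h(x,y)\succeq x,\quad h(x,y)\succeq y,\quad g(x)\succeq h(x,x),\quad f(x)\succeq g(g(x)) \]
are satisfied by $[h](x,y)=x+y$, $[g](x)=2x$ and $[f](x)=4x$. In any block-based interpretation satisfying them, let $u$ and $w$ be the values of the upper left blocks of the matrices of $g$ and $f$. Proposition~\ref{PropCoeff} gives $u\geq2$ and $w\geq u^2$. This is impossible for narrow bit matrices, whose blocks have value $0$, $1$ or $b$.
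\end{remark}

\subsection{Existentially quantified arithmetic constraints}

An \emph{arithmetic constraint} has the form $e\geq e'$ or $e>e'$, where each side is a finite sum of monomials $z_1\cdots z_k$ in noncommuting unknowns. Each unknown stands for a square matrix or for a tuple. In each constraint, either there are no tuple unknowns, or every monomial contains exactly one, in its last position. The constants $1$ and $0$ are treated as unknowns whose values are fixed to be the identity and zero.

Let $\eta$ assign $n\times n$ matrices and $n$-tuples of nonnegative rationals to the unknowns; numbers are the case $n=1$. As in \cite[Section~6.2]{Lucas}, but now using Definition~\ref{DefRat}, put
\[
\eta_m(z)=\begin{cases}\mu_m(\eta(z))&\text{if $z$ stands for a matrix,}\\ \mu_m(\eta(z))\one_m&\text{if $z$ stands for a tuple.}\end{cases}
\]
This is a valuation of dimension $mn$ over the naturals, and it gives $1$ and $0$ their intended meanings.

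\begin{theorem}\label{ThRat}
Let $\cC$ be a finite set of arithmetic constraints and $\eta$ a valuation over the nonnegative rationals. Choose $m\geq1$ divisible by $\den(\eta(z_1))\cdots\den(\eta(z_k))$ for every monomial $z_1\cdots z_k$ of $\cC$. Then $\val_m(\eta_m(e))=\eta(e)$ for every side $e$ of a constraint in $\cC$. Hence $\eta$ satisfies a constraint of $\cC$ with respect to $\geq^1$ and $>^1$ if and only if $\eta_m$ satisfies it with respect to $\geq^m$ and $>^m$.
\end{theorem}

\begin{proof}
By linearity we may assume that $e=z_1\cdots z_k$. An entry of $\eta(e)$ is a sum of products $a_1\cdots a_k$, where $a_i$ is an entry of $\eta(z_i)$. The corresponding block of $\eta_m(e)$ is the same sum of the products $\mu_m(a_1)\cdots\mu_m(a_k)$, followed by $\one_m$ if $z_k$ stands for a tuple. That last factor does not change the sum of the entries. Since $\den(a_i)$ divides $\den(\eta(z_i))$, Proposition~\ref{PropProd} applies to each product.
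\end{proof}

\begin{example}
The running example of \cite{Lucas} includes the constraint $f_1f_1\geq f_1g_1f_1$, with $\eta(f_1)=2$ and $\eta(g_1)=\frac12$. For $m=2$ we recover the matrices used there, $\one_{2\times2}$ and $D_2=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. If $f_1g_1f_1\geq f_1g_1f_1g_1$ is added, we take $m=4$. The sides of this constraint become $4D_2$ and $4D_4$, with the correct values $2$ and $1$.
\end{example}

\begin{remark}
The choice of encoding matters. In \cite[Section~6.2]{Lucas} it is only assumed to respect products of two factors, and this is not enough. For $\cQ=\{\frac12,\frac14,\frac18\}$ and $m=64$, the encoding $a\mapsto8aD_8$ gives the right values to single factors and to products of two. But $D_8^3=0$, so it loses the solution $\eta(z)=\frac12$, $\eta(z')=\frac18$ of $zzz\geq z'$.
\end{remark}

\begin{corollary}\label{CorSymb}
Suppose that an $n$-dimensional matrix interpretation over the nonnegative rationals satisfies a finite set of symbolic constraints with respect to $\geq^1$ and $>^1$. Then, for some $m\geq1$, the maps
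\[ [f](y_1,\ldots,y_k)=\mu_m(F_1)y_1+\cdots+\mu_m(F_k)y_k+\mu_m(F_0)\one_m \]
on $\nat^{mn}$ satisfy these constraints with respect to $\geq^m$ and $>^m$ for all assignments with values in $T_{mn,m}$.
\end{corollary}

\begin{proof}
The coefficients of an interpreted term are sums of products of the matrices and tuples of its symbols. Proposition~\ref{PropCoeff} with $b=1$ therefore yields finitely many arithmetic constraints that these matrices and tuples satisfy. Apply Theorem~\ref{ThRat}, and then Proposition~\ref{PropCoeff} with $b=m$.
\end{proof}

These maps need not preserve $T_{mn,m}$ or be monotone on $\nat^{mn}$, so Corollary~\ref{CorSymb} does not supply a proof of termination. The restriction on assignments cannot be removed by a better encoding.

\begin{proposition}\label{PropLimit}
Let $h$ be a binary symbol and $c,d$ constant symbols. The constraints
\[ h(x,x)\succeq x,\qquad x\succeq h(x,x),\qquad h(x,y)\succeq h(y,x),\qquad c\sqsupset d \]
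are satisfied by a one-dimensional interpretation over the nonnegative rationals. For no $n$ and $b$ are they satisfied, with respect to $\geq^b$ and $>^b$, by an algebra with affine operations whose carrier is a subset of $\nat^n$.
\end{proposition}

\begin{proof}
Over the rationals take $[h](x,y)=\frac12x+\frac12y$, $[c]=\lceil\delta\rceil$ and $[d]=0$. Suppose that an algebra of the second kind exists, and let $v(x)\in\nat$ be the sum of the first $b$ entries of $x$. The weak constraints give $v([h](x,x))=v(x)$ and $v([h](x,y))=v([h](y,x))$. As $[h]$ is affine,
\[ [h](x,y)+[h](y,x)=[h](x,x)+[h](y,y), \]
so $v([h](x,y))=\frac12(v(x)+v(y))$. The image of the carrier under $v$ is thus a subset of $\nat$ closed under midpoints. By the strict constraint it has at least two elements, and the midpoint of the two smallest gives a contradiction.
\end{proof}

\section{Conclusions}\label{SecConcl}

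Lucas's transformation over the naturals produces an isomorphic copy of the given ordered algebra, and the only property of the encoding needed to see this is $\mu(a)\one_N=a\one_N$. This proves his theorem in full. For bounded entries it also gives bit coefficient matrices in one step, provided that all matrices preserving the carrier are admitted.

For nonnegative fractions, the matrices $D_r$ provide the missing encodings and translate every solution of a finite set of arithmetic constraints, with blocks compared by value. By Proposition~\ref{PropLimit}, such a solution cannot always be turned into an affine algebra over the naturals that satisfies the symbolic constraints on its whole carrier. We leave open which sets of constraints admit this further step.

\end{document}
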